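# The Exact Trade-off for Multi-shop Ski Rental with Machine Learned Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-shop ski rental (MSSR), a skier commits to one of $n$ shops and to a buying day without knowing the length of the season. Wang, Li and Wang gave algorithms that use a machine learned (ML) prediction with error $\zeta$ and cost at most $\min\{\alpha\,\mathrm{OPT}+\gamma\zeta,\ \beta\,\mathrm{OPT}\}$ for certain triples $(\alpha,\gamma,\beta)$. We determine exactly which triples are achievable, by deterministic and by randomized algorithms, for every price list and every prediction. The deterministic answer is a comparison of two explicit thresholds. The randomized answer is the minimum of an explicit convex function of one variable, whatever the number of shops, and its minimizer yields both an optimal algorithm and a matching hard input. With $m$ predictions and the error of the best one, $m$ variables suffice.

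## 1 Introduction

Many rent-or-buy decisions begin with the choice of a supplier. A cloud customer, for instance, picks a provider before learning how long a workload will run, and the provider with the cheapest hourly rate need not sell the cheapest long-term contract. Competitive analysis protects this customer against the worst duration, while an ML forecast suggests the likely one. Algorithms with predictions [1, 2] try to combine the two benefits. We ask how much of each can be had at once.

**The multi-shop ski rental problem.** Shop $i$ rents at $r_i$ per day and sells at $b_i$, where $1=r_1<\dots<r_n$ and $b_1>\dots>b_n$. The skier stays at the shop she picks first [3]. The season lasts $x$ days, the prediction is $y$, and the error is $\zeta=|x-y|$. We write $B=b_n$ and $\rho=b_1/b_n$.

**Consistency and robustness.** An algorithm *achieves* $(\alpha,\gamma,\beta)$ *at* $y$ if, given prediction $y$, its expected cost satisfies
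$$\mathrm{ALG}(x)\le G_y(x):=\min\{\alpha\,\mathrm{OPT}(x)+\gamma|x-y|,\ \beta\,\mathrm{OPT}(x)\}\quad\text{for all }x.$$
It *achieves* the triple if this holds at every $y$. Here $\alpha$ is the consistency and $\beta$ is the robustness.

The main theorems of Wang, Li and Wang [4] have this form. For a trust parameter $\lambda\in(0,1)$, their deterministic triple is
$$\Big((1+\lambda)r_n+\rho,\ \ \max\{1+\lambda r_n,\tfrac{\rho}{1-\lambda}\},\ \ \max\{r_n+\tfrac1\lambda,\ \rho(1+\tfrac1\lambda)\}\Big).\tag{1}$$
For $\lambda>1/B$ and $\alpha_\lambda=r_n\lambda/(1-e^{-r_n\lambda})$, their randomized triple is
$$\Big(\alpha_\lambda,\ \ \alpha_\lambda,\ \ \rho\max\Big\{\tfrac{r_n}{1-e^{-r_n(\lambda-1/B)}},\ \tfrac{1/\lambda+1/b_1}{1-e^{-1/\lambda}}\Big\}\Big).\tag{2}$$

**Main results.** We replace these upper bounds by exact answers in the same discrete model.

- A simple randomized algorithm already improves (2) for every $\lambda$. For small $\lambda$ it divides the robustness by more than $\rho$ (Section 3.1).
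- We characterize all triples achievable deterministically (Theorem 1).
- Our main result characterizes all triples achievable with randomization and gives an explicit optimal algorithm (Theorem 2). In particular, it gives the consistency–robustness frontier of every price list (Corollary 3).
- Two features of the algorithms in [4] rule out optimality: using only shops $1$ and $n$, and using only whether $y\ge B$ (Section 3.4).
- The randomized characterization extends to $m$ predictions (Theorem 3).

Full proofs are in the appendix.

**Related work.** For one shop, Purohit, Svitkina and Kumar [2] gave the first trade-offs. Their optimality was shown by Angelopoulos et al. [5] in the deterministic case, and by Wei and Zhang [6] in both cases as $B\to\infty$. Antoniadis et al. [7] found the optimal pairs $(\alpha,\gamma)$ for one shop in continuous time, with no robustness constraint. They identified the non-concavity of the cost bound as the main obstacle, and their algorithms pause buying on an interval, as ours does. Li, Christianson and Li [8] obtained the optimal pairs $(\alpha,\beta)$ for each individual prediction, again for one shop. Gollapudi and Panigrahi [9] studied one shop with several predictions.

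For several shops without predictions, Ai et al. [3] found the optimal randomized strategy in continuous time. Section 2.1 contains a discrete counterpart. The closest successor to [4] that we know is by Li et al. [10]. They build a learning-augmented algorithm on an optimal prediction-free one for combinatorial ski rental, and report that it recovers or improves the earlier MSSR guarantees. We know of no earlier tight trade-off for $n\ge2$. We make no numerical comparison with [10], since our lower bounds apply to every MSSR algorithm. Multi-option ski rental [11, 12], in which the skier can keep upgrading, is a different model.

Spending a cost bound at the largest permitted rate [11] and proving lower bounds by linear programming duality [6, 8] are established ideas. For a fixed prediction our question is a linear program with one variable per shop and day. Our contribution is to solve that program.

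## 2 Preliminaries

Throughout, $x,y\ge1$ and $B\ge2$ are integers, $1\le\alpha\le\beta<\infty$, and $\gamma>0$. Taking $\gamma=\beta B$ leaves just $\alpha$-consistency and $\beta$-robustness. We have $\mathrm{OPT}(x)=\min\{x,B\}$.

A *plan* $(i,d)$, with $d\in\{1,2,\dots,\infty\}$, rents at shop $i$ and buys there on day $d$. Its cost is
$$c_{i,d}(x)=\begin{cases}r_ix,&x<d,\\ C_{i,d}:=r_i(d-1)+b_i,&x\ge d.\end{cases}$$
An algorithm maps $y$ to a distribution over plans. The cost of any nonnegative weighting of plans is the weighted sum of their costs.

If $r_i>b_i$, we lower $r_i$ to $b_i$. This changes nothing, since both before and after, $(i,1)$ dominates every other plan at shop $i$. From now on we use only $1=r_1\le r_i\le b_i$ and $b_i\ge b_n=B$.

A *budget* is an eventually constant function $G:\{0,1,\dots\}\to[0,\infty)$ with $G(0)=0$. We write $g_t=G(t)-G(t-1)$. A budget is *feasible* if some distribution over plans costs at most $G(x)$ for every $x$. The budget $G_y$ is concave on $[0,y]$ and on $[y,\infty)$, and is constant from day $N=\max\{y,B\}+\lceil\beta B/\gamma\rceil$ on.

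The prices enter the randomized analysis through one map. For $v\ge0$, let
$$\varphi_0(v)=0,\qquad \varphi_i(v)=\frac{1-r_iv}{b_i},\qquad \varphi=\max_{0\le i\le n}\varphi_i,\qquad F(v)=v+\varphi(v).$$
Both $\varphi$ and $F$ are convex and piecewise linear. The first is nonincreasing, and the second is nondecreasing because $r_i\le b_i$.

Let $U_t=F^t(0)$ be the $t$-th iterate, and let $U(\cdot)$ be its linear interpolation. Since $0<\varphi(v)\le(1-v)/2$ on $[0,1)$, the function $U$ is concave and increases strictly to $1$.

### 2.1 Best Randomized Online Algorithm for a Concave Budget

A *certificate* is a sequence $u$ with $u_0=0$ whose increments $\Delta_t=u_t-u_{t-1}$ are nonincreasing, tend to $0$, and satisfy $\Delta_t\ge\varphi(u_{t-1})$. For example, $U$ is a certificate. A certificate puts weight $w_x=\Delta_x-\Delta_{x+1}\ge0$ on season length $x$. Summation by parts gives
$$\langle u,G\rangle:=\sum_{x\ge1}w_xG(x)=\sum_{t\ge1}g_t\Delta_t=\sum_{t\ge1}(g_t-g_{t+1})u_t.\tag{3}$$
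In particular, $\sum_xw_x\min\{x,\tau\}$ is the linear interpolation of $u$ at $\tau$.

**Lemma 1.** *If $G$ is feasible, then $\langle u,G\rangle\ge1$ for every certificate $u$.*

Among the lines $\varphi_i$ that attain $\varphi(v)$, let $i^+(v)$ index the one with the largest slope and $i^-(v)$ the one with the smallest. The next procedure chooses shops forward in time and weights backward. The number $R_t$ is the rent paid on day $t$ by plans that buy later.

> **Algorithm 1: $\mathrm{Fill}(k,z,G,\pm)$**, for $G$ concave on $[k,\infty)$ and constant from $N>k$ on.
> 1. Set $v_k=z$. For $t=k+1,\dots,N$, set $i_t=i^\pm(v_{t-1})$ and $v_t=F(v_{t-1})$.
> 2. Set $R_N=0$. For $t=N,\dots,k+1$:
>    - if $i_t=0$, set $p_t=0$ and $R_{t-1}=R_t$;
>    - otherwise give plan $(i_t,t)$ the weight $p_t=(g_t-R_t)/b_{i_t}$, and set $R_{t-1}=R_t+r_{i_t}p_t$.
> 3. Return the weighted plans and $R=R_k$.

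**Lemma 2.** *The weights are nonnegative. Their cost is $Rx$ for $x\le k$ and at most $Rk+G(x)-G(k)$ for $x\ge k$. Their sum is $zR+T(z)$, where*
$$T(z)=\sum_{t>k}g_t\,\varphi\big(F^{t-k-1}(z)\big).$$
*Moreover, $-R$ is the right derivative of $T$ at $z$ for the sign $+$, and the left derivative for the sign $-$ (if $z>0$).*

Taking $k=z=0$ and normalizing the weights gives the following.

**Corollary 1.** *A concave budget $G$ is feasible if and only if $\langle U,G\rangle\ge1$. In particular, for $p,q>0$, the budget $\min\{px,q\}$ is feasible if and only if $p\,U(q/p)\ge1$. The best competitive ratio without predictions is $1/U_B$.*

## 3 Optimal Algorithms for MSSR with a Single ML Prediction

### 3.1 A Simple Algorithm

Following [2], we first shorten or lengthen the buying horizon according to the prediction.

> **Algorithm 2.** Let $H(x)=\min\{\beta x,\alpha B\}$ if $y\ge B$, and $H(x)=\min\{\alpha x,\beta B\}$ otherwise. Draw a plan in proportion to the weights of $\mathrm{Fill}(0,0,H,+)$.

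**Lemma 3.** *Algorithm 2 achieves $(\alpha,\alpha,\beta)$ if*
$$\text{(A)}\quad\beta\,U(\alpha B/\beta)\ge1\qquad\text{and}\qquad\text{(B)}\quad\alpha\,U(\beta B/\alpha)\ge1.$$
*Condition (A) is necessary for any $\alpha$-consistent, $\beta$-robust algorithm. It also suffices for achieving $(\alpha,\gamma,\beta)$ at every $y\ge B\max\{1,\alpha/\gamma\}$.*

**Corollary 2.** *For $\lambda\in(0,1)$, Algorithm 2 achieves*
$$\big(\alpha_\lambda,\ \alpha_\lambda,\ \alpha_\lambda\max\{1/\lambda,\ \rho\ln(e/\lambda)\}\big).$$

The robustness in (2) exceeds $\rho\alpha_\lambda/\lambda$, and $\ln(e/\lambda)\le1/\lambda$. So Corollary 2 is always a strict improvement, by a factor above $\rho$ once $\rho\lambda\ln(e/\lambda)\le1$.

### 3.2 An Optimal Deterministic Algorithm

Call a plan *robust* if $d<\infty$ and $C_{i,d}\le\beta\,\mathrm{OPT}(d)$. There are finitely many such plans. Put $\delta_{i,d}=\max\{0,\,C_{i,d}-\alpha\,\mathrm{OPT}(d)\}/\gamma$, and define
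$$y^+=\min_{\substack{(i,d)\text{ robust}\\ C_{i,d}\le\alpha B}}\Big\lceil\max\Big\{\frac{C_{i,d}}\alpha,\ d+\delta_{i,d}\Big\}\Big\rceil,\qquad y^-=\max_{\substack{(i,d)\text{ robust}\\ r_i\le\alpha}}\Big\lfloor\min\Big\{\frac{\alpha B}{r_i},\ d-1,\ d-\delta_{i,d}\Big\}\Big\rfloor.$$
An empty minimum is $\infty$. An empty or negative maximum is replaced by $0$.

> **Algorithm 3.** If $y\ge y^+$, follow a plan attaining $y^+$. Otherwise follow a plan attaining $y^-$.

**Theorem 1.** *A deterministic algorithm can achieve $(\alpha,\gamma,\beta)$ at $y$ if and only if $y\le y^-$ or $y\ge y^+$, and then Algorithm 3 does so. Hence the triple is deterministically achievable if and only if $y^+\le y^-+1$.*

*Let $S=\{i:r_i+(b_i-r_i)/B\le\beta\}$. For $i\in S$, let $d_i$ be the least $d\ge1$ with $(\beta-r_i)d\ge b_i-r_i$. Deterministic $\beta$-robust algorithms exist if and only if $S\ne\emptyset$, and their best consistency is*
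$$\max\Big\{\min_{i\in S}r_i,\ \min_{i\in S}\frac{C_{i,d_i}}B\Big\}.$$

*Proof sketch.* By convexity, a plan needs to be checked only at $x=d$ and $x=y$. Solving these two inequalities for $y$ gives the thresholds. See Appendix C.

**Remark 1.** Appendix C also shows that, with the same $\gamma$ as in (1), one can have $\alpha=1+\lambda r_n$ and $\beta=\max\{r_n,\rho\}+1/\lambda$. This consistency tends to $1$ as $\lambda\to0$, whereas the one in (1) stays above $r_n+\rho$.

### 3.3 An Optimal Randomized Algorithm

Because $G_y$ can fail to be concave at $y$, the certificate $U$ is no longer enough. The adversary can gain by moving weight onto the predicted day.

Let $V_t=F^t(v)$ and $z\ge V_\ell$, and put
$$s=\min_{0\le a<\ell}\frac{z-V_a}{\ell-a}.\tag{4}$$
The *bridge* from $v$ to $z$ in $\ell$ steps follows $V$ up to a minimizing index $a$, and then rises with constant slope $s$ to $z$. It does not depend on the choice of minimizer (Lemma 4).

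For $z\ge U_y$, let $u^{y,z}$ be the bridge from $0$ to $z$ in $y$ steps, continued by $F(z),F^2(z),\dots$. Define
$$J_y(z)=\langle u^{y,z},G_y\rangle.$$

> **Algorithm 4.** Write $G=G_y$.
> 1. Find a minimizer $z$ of $J_y$ on $[U_y,\infty)$.
> 2. Let $a^+$ be the smallest and $a^-$ the largest minimizer in (4), with $V=U$ and $\ell=y$. Put $\sigma^\pm=(G(y)-G(a^\pm))/(y-a^\pm)$.
> 3. Compute $(p^\pm,R^\pm)=\mathrm{Fill}(y,z,G,\pm)$.
> 4. If $z=U_y$, set $\theta=1$. Otherwise choose $\theta\in[0,1]$ with $\theta(\sigma^+-R^+)+(1-\theta)(\sigma^--R^-)=0$.
> 5. Put $p=\theta p^++(1-\theta)p^-$ and $R=\theta R^++(1-\theta)R^-$.
> 6. Let $H(x)=\min\{G(x)-Rx,\ G(y)-Ry\}$ for $x\le y$, and $H(x)=H(y)$ for $x>y$. Let $q$ be the weighting from $\mathrm{Fill}(0,0,H,+)$.
> 7. Draw a plan in proportion to $p+q$.

**Theorem 2.** *The function $J_y$ is convex and piecewise linear, and attains a positive minimum $J_y^*$. Algorithm 4 has expected cost at most $G_y(x)/J_y^*$ for every $x$. Moreover:*

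1. *A randomized algorithm can achieve $(\alpha,\gamma,\beta)$ at $y$ if and only if $J_y^*\ge1$.*
2. *The triple is achievable if and only if (A) holds and $J_y^*\ge1$ for all $y<B\max\{1,\alpha/\gamma\}$.*

*Proof sketch.* Each $u^{y,z}$ is a certificate, which gives the lower bound. For the upper bound, the plans in $p$ buy after day $y$ and pay rent $R$ per day until then. What remains for earlier purchases is the concave budget $H$. The one-sided derivatives of $J_y$ are $\sigma^\pm-R^\pm$. At a minimizer, this forces $H$ to be constant from the point where $u^{y,z}$ leaves $U$. The total weight of $p+q$ is then exactly $J_y(z)$. See Appendix D.

Let $w^{y,z}_y$ be the weight that $u^{y,z}$ puts on day $y$, and let $L(\beta)=\frac\beta B\,U^{-1}(1/\beta)$.

**Corollary 3.** *For $\beta\ge1/U_B$, the best consistency of a $\beta$-robust randomized algorithm is*
$$\alpha^*(\beta)=\max\Big\{L(\beta),\ \ \max_{y<B}\ \sup_{z\ge U_y}\Big(\beta-\frac{\beta\,u^{y,z}_B-1}{y\,w^{y,z}_y}\Big)\Big\}.\tag{5}$$
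*It equals $L(\beta)$ if $\beta\ge1+(b_1-1)/B$, or if $\alpha=L(\beta)$ satisfies (B).*

**Remark 2.** The number $U^{-1}(1/\beta)$ is a left Riemann sum of $1/\varphi$ on $[0,1/\beta]$, with mesh at most $1/B$. So, as $B\to\infty$ with the $r_i$ and $b_i/B$ fixed,
$$L(\beta)\ \longrightarrow\ \int_0^1\ \min_{i:\,r_it<\beta}\ \frac{b_i/B}{1-r_it/\beta}\,dt.$$
For $n=1$ this is the curve $\beta\ln\frac\beta{\beta-1}$ of [2, 6].

**Remark 3.** Algorithm 4 can be run in time polynomial in $n$ and $\log N$, counting real arithmetic, floor, $\exp$ and $\log$ at unit cost (Appendix E). The direct linear program has $nN$ variables.

**Remark 4.** Switching between shops, proposed as future work in [4], is covered by a reduction from [3]. Replace $b_i$ by the cheapest cost of moving from shop $i$ to some shop and buying there, and discard dominated shops. Any strategy is dominated, for every $x$, by one that stays at the lowest-rent shop it uses and moves only on the buying day. So our theorems apply with the modified prices.

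### 3.4 Examples and Insights

Shops are written as $(r_i,b_i)$. When $B=3$, cost vectors list the costs at $x=1$, $x=2$ and $x\ge3$.

**The impact of intermediate shops.** Take shops $(1,qB)$, $(2,2B)$ and $(q,B)$ with $2<q\le B$. The plan $(2,B)$ is $4$-robust. An algorithm confined to shops $1$ and $3$ uses one of them with probability at least $1/2$. Its ratio is then at least $q/2$, either as $x\to\infty$ or at $x=1$. So ignoring intermediate shops can cost an unbounded factor.

**The impact of the predicted value.** Take shops $(1,11)$ and $(2,3)$, and $\beta=3$. Consistency $3/2$ is achievable as follows.

- For $y=1$, mix plans $(1,3)$ and $(2,2)$ equally, at cost $(1.5,\,3.5,\,9)$.
- For $y=2$, mix plans $(1,3)$ and $(2,1)$ equally, at cost $(2,\,2.5,\,8)$.
- For $y\ge3$, use plan $(2,1)$.

An algorithm that sees only whether $y\ge B$ must meet the budget $(\alpha,2\alpha,9)$ with one distribution. The certificate $U$ has weights $(22,6,5)/99$, so Lemma 1 forces $\alpha\ge27/17>3/2$. Every such algorithm is therefore strictly suboptimal.

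**The hardest prediction.** Take shops $(1,16)$ and $(6/5,3)$, and $\beta=5/2$. Predictions $y\ge3$ allow consistency $L(\beta)=10/9$. For $y=1$, mixing plans $(1,3)$ and $(2,2)$ in proportion $1:4$ gives $29/25$.

For $y=2$ and $z=65/81$, we have $u^{y,z}_3=22/27$ and $w^{y,z}_2=7/18$, so (5) gives $\alpha^*\ge7/6$. Mixing plans $(1,3)$ and $(2,3)$ in proportion $1:5$ attains this value. Thus $\alpha^*(5/2)=7/6$, and only the intermediate prediction $y=2$ forces it. The maximum over $y$ in (5) cannot be dropped.

## 4 Optimal Algorithms with Multiple ML Predictions

Suppose the algorithm receives predictions $y_1,\dots,y_m$, possibly repeated. In [4] the error is $\max_j|x-y_j|$, and the robustness bounds grow with $m$. For that error, the achievable triples are exactly those of Theorems 1 and 2. Indeed, an algorithm may use $y_1$ alone, and the adversary may make all predictions equal. No dependence on $m$ is needed.

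We therefore use the more demanding error $\min_j|x-y_j|$, as in [9]. The budget is then $G_{\mathbf y}=\min_jG_{y_j}$.

Remove repetitions and sort so that $0=y_0<y_1<\dots<y_m$, and put $z_0=0$. Consider vectors $\mathbf z\in\mathbb R^m$ with $z_j\ge F^{y_j-y_{j-1}}(z_{j-1})$ for all $j$. Let $u^{\mathbf z}$ be the concatenation of the bridges from $z_{j-1}$ to $z_j$ in $y_j-y_{j-1}$ steps, continued by $F(z_m),F^2(z_m),\dots$. Let $Z$ be the set of such vectors that also satisfy
$$u^{\mathbf z}_{y_j-1}+u^{\mathbf z}_{y_j+1}\le2z_j\qquad(1\le j\le m).$$

**Theorem 3.** *The set $Z$ and the function $\mathbf z\mapsto\langle u^{\mathbf z},G_{\mathbf y}\rangle$ are convex. The budget $G_{\mathbf y}$ is feasible if and only if this function is at least $1$ on $Z$.*

*Proof sketch.* In the last sum of (3), only the predicted days can have negative coefficients. So an optimal dual solution can be lowered to bridges between those days. The algorithm is the corresponding primal solution. See Appendix F.

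## 5 Conclusions

We determined the trade-off among consistency, error dependence and robustness in MSSR for every price list. With one prediction, a single variable describes both the hardest input and the best randomized algorithm. Entry fees are not covered. It would also be useful to have a direct construction like Algorithm 4 for several predictions, where we still solve a linear program to obtain the algorithm.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** For finite $d$, we have $c_{i,d}(x)=r_i\min\{x,d-1\}+b_i\mathbf 1[x\ge d]$. Hence
$$\sum_xw_xc_{i,d}(x)=r_iu_{d-1}+b_i\Delta_d,\tag{6}$$
which is at least $1$ because $\Delta_d\ge\varphi_i(u_{d-1})$. For $d=\infty$ the sum is $r_i\lim_tu_t$. This is also at least $1$, because $(1-u_{t-1})/b_1\le\Delta_t\to0$. Averaging over the algorithm's distribution gives $1\le\sum_xw_xG(x)$. ∎

**Lemma 2.** *Nonnegativity.* By concavity, $g_{k+1}\ge\dots\ge g_N\ge0=R_N$. Suppose $R_t\le g_t$. Put $\kappa=r_{i_t}/b_{i_t}\in[0,1]$, with $\kappa=0$ if $i_t=0$. Then $R_{t-1}=(1-\kappa)R_t+\kappa g_t\le g_t$, which is at most $g_{t-1}$ if $t-1>k$. By downward induction, all $p_t\ge0$.

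*Cost.* The payment on a day $t\le k$ is $R$. On a day $t\in(k,N]$ it is $g_t$ if $i_t\ne0$, and $R_t\le g_t$ otherwise. Nothing is paid after day $N$.

*Total weight.* If $i=i_t\ne0$, then $v_t-v_{t-1}=(1-r_iv_{t-1})/b_i$. Therefore
$$(g_t-R_t)(v_t-v_{t-1})=p_t(1-r_iv_{t-1})=p_t-v_{t-1}(R_{t-1}-R_t).$$
Rearranging gives
$$p_t=g_t(v_t-v_{t-1})+v_{t-1}R_{t-1}-v_tR_t.$$
This also holds if $i_t=0$, when both sides vanish. Summing over $t$ gives $T(z)+zR$.

*Derivative.* The last computation used only that each $i_t$ attains $\varphi(v_{t-1})$. Move $z$ slightly, to $z'$, in the direction of the sign. Since $F$ is continuous and nondecreasing, each $v_t$ moves slightly in that direction or stays fixed. By the definition of $i^\pm$, the same indices still attain $\varphi$. The weights and $R$ depend only on these indices and on $G$. Hence $T(z')+z'R=T(z)+zR$. ∎

## Appendix B: Proofs of Lemma 3 and Corollary 2

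**Lemma 3.** By Corollary 1, conditions (A) and (B) say that the two budgets of Algorithm 2 are feasible. Both budgets are at most $\beta\,\mathrm{OPT}$.

Let $y\ge B\max\{1,\alpha/\gamma\}$. Then $\alpha\,\mathrm{OPT}(x)+\gamma|x-y|\ge\alpha B$ for every $x$. This is clear for $x\ge B$, and for $x<B$ the left side is at least $\min\{\alpha,\gamma\}y\ge\alpha B$. So the first budget is at most $G_y$.

If $y<B$, then $x\le\mathrm{OPT}(x)+|x-y|$ for every $x$. So the second budget is at most $G_y$ when $\gamma=\alpha$.

For necessity, put $\tau=\alpha B/\beta$, $a=\lfloor\tau\rfloor$ and $s=\varphi(U_a)>0$. Choose $y>a$ with $U_a+(y-a)s\ge1$. Let $u$ follow $U$ up to $a$, have slope $s$ up to $y$, and be constant afterwards. This is a certificate whose weights lie on $\{1,\dots,a\}\cup\{y\}$, with $w_y=s$. Since $\sum_xw_x\min\{x,a\}=U_a$, Lemma 1 applied to $G_y$ gives
$$1\le\beta\sum_{x\le a}xw_x+\alpha Bs=\beta(U_a-as)+\beta\tau s=\beta\,U(\tau).\qquad∎$$

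**Corollary 2.** Put $\kappa=r_i/b_i$. For an integer $k\ge0$ and $f\in[0,1]$, we have $1-r_iU(k+f)\le(1-\kappa f)(1-r_iU_k)$. Induction gives
$$U(t)\ge\frac{1-e^{-r_it/b_i}}{r_i}\qquad(t\ge0).\tag{7}$$
The right side decreases in $r_i$, so (7) also holds for the original price if $r_i$ was lowered in Section 2.

By concavity of $U$, the left side of (A) is nondecreasing in $\beta$. At $\beta=\alpha_\lambda/\lambda$ it is at least $1$, by (7) with $i=n$.

For (B), inequality (7) with $i=1$ gives $U(\beta B/\alpha_\lambda)\ge1-\lambda/e$. Also,
$$1/\alpha_\lambda\le\int_0^1e^{-\lambda t}\,dt\le1-\lambda/e,$$
because the integral is convex in $\lambda$ and agrees with the right side at $\lambda=0$ and $\lambda=1$. ∎

## Appendix C: Proof of Theorem 1

A plan with $d=\infty$ has unbounded cost. For finite $d$, we claim that $c_{i,d}\le G_y$ holds everywhere if it holds at $d$ and at $y$.

The cost is convex on $[0,d]$, since its increments are $r_i,\dots,r_i,b_i$, and it is constant afterwards. As $\beta\,\mathrm{OPT}$ is concave and nondecreasing, the bound at $d$ gives $c_{i,d}\le\beta\,\mathrm{OPT}$ everywhere.

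Now let $h(x)=\alpha\,\mathrm{OPT}(x)+\gamma|x-y|$. We have $c_{i,d}\le h$ at $0$, $d$ and $y$. Between consecutive points of this set, $c_{i,d}$ is convex and $h$ is concave. After the last one, $c_{i,d}$ is constant and $h$ is nondecreasing. This proves the claim.

So a plan meets $G_y$ exactly when it is robust and one of the following holds:

- $d\le y$, $\ C_{i,d}\le\alpha\min\{y,B\}$ and $y-d\ge\delta_{i,d}$;
- $d>y$, $\ r_iy\le\alpha\min\{y,B\}$ and $d-y\ge\delta_{i,d}$.

Some robust plan satisfies the first condition if and only if $y\ge y^+$. Some robust plan satisfies the second if and only if $y\le y^-$.

For the second part, the ratio $C_{i,d}/\mathrm{OPT}(d)$ equals $r_i+(b_i-r_i)/d$ for $d\le B$ and increases afterwards. So shop $i$ has a robust plan if and only if $i\in S$. In that case $(i,B)$ is robust, and $(i,d_i)$ has the least $C_{i,d}$ among the shop's robust plans.

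The input $x=y=1$ forces consistency at least $\min_Sr_i$. A large $x=y$ forces at least $\min_SC_{i,d_i}/B$. Using the best plan $(i,B)$ for $y<B$ and the best plan $(i,d_i)$ for $y\ge B$ attains the larger of the two. ∎

**Remark 1.** We check $x=d$ and $x=y$, noting that $\gamma\ge\alpha$.

For $y\ge B$, use shop $n$ and $d=\lceil\lambda B\rceil$. Then $C_{n,d}\le\alpha B\le\alpha d+\gamma(y-d)$ and $C_{n,d}\le(r_n+1/\lambda)d$.

For $y<B$, use shop $1$ and $d=\lceil B/\lambda\rceil$. The cost at $y$ is $y$, and $C_{1,d}\le(\rho+1/\lambda)B$. Finally,
$$(\gamma-1)(d-B)\ge\frac{\rho\lambda}{1-\lambda}\cdot\frac{B(1-\lambda)}\lambda=b_1,$$
so $C_{1,d}\le B+\gamma(d-B)\le\alpha B+\gamma(d-y)$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 3

**Lemma 4.** *Let $u$ be the bridge from $v$ to $z$ in $\ell$ steps.*

1. *It is concave, it satisfies $u_t\ge F(u_{t-1})$ for $1\le t\le\ell$, and $s\ge\varphi(z)$.*
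2. *For $t<\ell$,*
$$u_t=\max_{0\le j\le t}\frac{(\ell-t)F^j(v)+(t-j)z}{\ell-j}.$$
*So $u_t$ does not depend on the chosen minimizer, and it is convex and piecewise linear in $(v,z)$.*
3. *Every concave sequence $u'$ with the same endpoints and $u'_t\ge F(u'_{t-1})$ satisfies $u'\ge u$.*

*Proof.* The sequence $V$ is concave. By (4), the line $t\mapsto z-s(\ell-t)$ lies above $V$ on $[0,\ell]$ and touches it at $a$. Hence $s\ge V_{a+1}-V_a=\varphi(V_a)$, and $s\le V_a-V_{a-1}$ if $a\ge1$. So $u$ is concave and nondecreasing, and $s\ge\varphi(u_t)$ for all $t\ge a$. This proves part 1.

Since $u$ is concave, dominates $V$ and ends at $z$, it dominates each chord in part 2. Equality holds for $j=\min\{a,t\}$. Iterates of the convex nondecreasing map $F$ are convex, which completes part 2.

For part 3, monotonicity of $F$ gives $u'\ge V$. Concavity then puts $u'$ above the chord from $(a,V_a)$ to $(\ell,z)$. ∎

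We now prove Theorem 2. Write $G=G_y$.

**Step 1: lower bound and convexity.** By Lemma 4(1), $u^{y,z}$ is concave and satisfies $\Delta_t\ge\varphi(u_{t-1})$. It dominates $U$, so its increments after day $y$ tend to $0$. Thus it is a certificate, and feasibility of $G$ implies $J_y(z)\ge1$ for all $z\ge U_y$.

In the last sum of (3), only finitely many coefficients are nonzero, and $g_t-g_{t+1}\ge0$ for $t\ne y$. Every $u^{y,z}_t$ is convex and piecewise linear in $z$, and $u^{y,z}_y=z$ is linear. So $J_y$ is convex with finitely many linear pieces. Since $G(x)\ge1$ for $x\ge1$, we have $J_y\ge\Delta_1\ge1/B$. Hence $J_y$ attains a positive minimum.

**Step 2: the rent at a minimizer.** Split $J_y=A+T$, where $A(z)=\sum_{t\le y}g_t\Delta_t$ and $T$ is as in Lemma 2 with $k=y$. For $0\le a<y$, let
$$\sigma_a=\frac{G(y)-G(a)}{y-a}.$$
This is nonincreasing in $a$, because $G$ is concave on $[0,y]$. Whenever $a$ is a minimizer in (4),
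$$A(z)=\sum_{t\le a}g_t(U_t-U_{t-1})+\sigma_a(z-U_a).$$
The $a$-th term of (4) has slope $1/(y-a)$ in $z$. So $a^+$ remains a minimizer just to the right of $z$, and $a^-$ just to the left. Together with Lemma 2, this shows that the right and left derivatives of $J_y$ are $\sigma^+-R^+$ and $\sigma^--R^-$.

Let $z$ minimize $J_y$. Then $\sigma^+-R^+\ge0$. If $z>U_y$, then also $\sigma^--R^-\le0$, so $\theta$ exists and $R=\theta\sigma^++(1-\theta)\sigma^-$. Since $\sigma^-\le\sigma^+$, we obtain
$$R\le\sigma^+\ \text{ always},\qquad R\ge\sigma^-\ \text{ if }z>U_y.\tag{8}$$

**Step 3: $H$ is a concave budget.** Put $\tilde G(x)=G(x)-Rx$. For $x<y$,
$$\tilde G(y)-\tilde G(x)=(y-x)(\sigma_x-R).$$
By (8), $H=\tilde G$ on $[0,a^+]$, and in particular $H(0)=0$. If $z>U_y$, then (8) also shows that $H$ is constant from $a^-$ on.

On $[0,y]$, the function $H$ is concave and has its maximum at $y$, so it is nondecreasing. Its constant extension is therefore a concave budget.

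**Step 4: cost.** By Lemma 2, the cost of $p+q$ at $x\le y$ is at most $Rx+H(x)\le G(x)$. At $x\ge y$ it is at most
$$Ry+G(x)-G(y)+H(y)=G(x).$$

**Step 5: total weight.** Let $h_t$ be the increments of $H$. The functions $H$ and $\tilde G$ agree on $[0,a^+]$ and at $y$, and $\Delta_t=s$ for $a^+<t\le y$. Hence
$$A(z)-zR=\sum_{t\le y}(g_t-R)\Delta_t=\sum_{t\le y}h_t\Delta_t.$$
If $z=U_y$, then $u^{y,z}=U$. Otherwise $u^{y,z}=U$ on $[0,a^-]$, and $h_t=0$ for $t>a^-$. In both cases the last sum equals $\langle U,H\rangle$, which is the total weight of $q$.

By Lemma 2, the total weight of $p$ is $zR+T(z)$. So $p+q$ has total weight $A(z)+T(z)=J_y^*$. After normalization its cost is at most $G/J_y^*$.

Together with Step 1, this proves part 1. Part 2 follows from part 1 and Lemma 3. ∎

**Corollary 3.** Take $\gamma=\beta B$. For $y<B$, the budget $G_y$ equals $\beta\,\mathrm{OPT}$ except at $y$, where it equals $\alpha y$. Thus
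$$J_y(z)=\beta\,u^{y,z}_B-(\beta-\alpha)\,y\,w^{y,z}_y.$$
Here $w^{y,z}_y=s-\varphi(z)\ge\varphi(U_{y-1})-\varphi(U_y)>0$. Condition (A) is equivalent to $\alpha\ge L(\beta)$. Solving the conditions of Theorem 2(2) for $\alpha$ gives (5). The value lies in $[1,\beta]$, because $U(t)\le t/B$ and $u^{y,z}_B\ge U_B\ge1/\beta$.

If $\beta\ge1+(b_1-1)/B$, the plan $(1,B)$ is robust and has ratio $1$ at every $x<B$, so it handles all $y<B$. If (B) holds at $\alpha=L(\beta)$, Lemma 3 applies. ∎

## Appendix E: Running Time of Algorithm 4

The function $\varphi$ has at most $n+1$ linear pieces. An orbit of $F$ is monotone and obeys an affine recursion on each piece. It therefore splits into $O(n)$ runs, whose lengths are found with logarithms. On $[1/B,\infty)$ the map $F$ is strictly increasing, since a line $\varphi_i$ of slope $-1$ is negative beyond $1/B$. So backward orbits in this range are computed in the same way.

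The increments of $G_y$ and of $H$ are constant on $O(1)$ intervals. While $i_t$ and $g_t$ are constant, $g_t-R_t$ is a geometric sequence. The output of Fill thus consists of $O(n)$ geometric blocks, which can be summed and sampled directly. The indices $a^\pm$ are found by binary search, using the concavity of $U$. This evaluates both derivatives of $J_y$ in time polynomial in $n$ and $\log N$.

Every breakpoint of $J_y$ lies in one of at most $n+1$ monotone lists:

- the values $U_a+(y-a)\varphi(U_a)$ for $0\le a<y$, where the minimizer in (4) changes;
- for each corner $c$ of $\varphi$, the preimages $F^{-j}(c)\ge U_y$ for $0\le j\le N$.

The smallest minimizer of $J_y$ is the smallest point with nonnegative right derivative among $U_y$ and these lists. One binary search per list finds it. ∎

## Appendix F: Proof of Theorem 3

Write $G=G_{\mathbf y}$. It is concave on each $[y_{j-1},y_j]$ and on $[y_m,\infty)$. So $g_t-g_{t+1}\ge0$ unless $t$ is a predicted day.

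The constraints $z_j\ge F^{y_j-y_{j-1}}(z_{j-1})$ define a convex set. On this set every $u^{\mathbf z}_t$ is convex by Lemma 4(2), and $u^{\mathbf z}_{y_j}=z_j$ is linear. Hence $Z$ is convex, and by (3) so is the objective. For $\mathbf z\in Z$, the sequence $u^{\mathbf z}$ is a certificate, so Lemma 1 gives necessity.

For sufficiency, choose $N>y_m$ such that $G$ is constant from $N$ on. Consider the linear program
$$\max\sum_{i}\sum_{d\le N}p_{i,d}\quad\text{subject to}\quad p\ge0,\qquad\sum_{i}\sum_{d\le N}p_{i,d}\,c_{i,d}(x)\le G(x)\quad(1\le x\le N).$$
It is feasible and bounded. Both sides of the constraint are constant for $x\ge N$. So if the value is at least $1$, normalizing an optimal solution shows that $G$ is feasible.

By duality, the value equals $\sum_{x\le N}w_xG(x)$ for some $w\ge0$ with $\sum_xw_xc_{i,d}(x)\ge1$ for all $i$ and all $d\le N$. Put $u_t=\sum_xw_x\min\{x,t\}$. This sequence is concave and nondecreasing, and the identity (6) gives $u_t\ge F(u_{t-1})$ for $t\le N$.

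Set $z_j=u_{y_j}$. By monotonicity of $F$ and Lemma 4(3), the sequence $u^{\mathbf z}$ is defined and satisfies $u^{\mathbf z}\le u$ on $[0,N]$, with equality at each $y_j$. Concavity of $u$ then gives $\mathbf z\in Z$. Finally, summing by parts as in (3),
$$\sum_{x\le N}w_xG(x)=\sum_{t\le N}(g_t-g_{t+1})u_t\ \ge\ \sum_{t\le N}(g_t-g_{t+1})u^{\mathbf z}_t=\langle u^{\mathbf z},G\rangle\ge1.\qquad∎$$
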